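# Beyond Nash Welfare: A Tight Bound for Additive Welfarist Rules That Guarantee PROP1 on Normalized Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive welfarist rule allocates indivisible goods by maximizing the sum of a strictly increasing function $f$ of the agents' utilities. On normalized instances with $n\ge3$ agents, maximum Nash welfare (MNW) is known to be the only such rule that guarantees envy-freeness up to one good (EF1). Without normalization, even proportionality up to $k$ goods (PROP$k$) singles out MNW. We show that these two characterizations cannot be combined. We consider normalized instances with an arbitrary common total in which all agents can receive positive utility. For $0\le b\le1$, the function $\log x-b\log(1+x)$ guarantees PROP1 for $n$ agents if and only if $b\le 1/(n-1)$. This example is extremal: if any $f$ guarantees PROP$k$ for $n\ge3$ agents, then $xf'(x)$ is non-increasing and varies by a factor of at most $(n-1)/(n-2)$. We also characterize the additive welfarist rules that guarantee EF1 for two agents, answering a question of Celine, Suksompong, and Yuen.

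## 1 Introduction

A common way to divide indivisible goods is to have every agent spread the same number of points over the goods, and then to choose an allocation that maximizes some measure of welfare. Instances that arise in this way are called *normalized*. Normalization puts the agents on a common scale, so one may hope that it widens the choice of welfare measures that lead to fair outcomes.

Whether it does depends on the fairness requirement. *Envy-freeness up to one good (EF1)* asks that any envy towards another agent disappear once some good is taken out of that agent's bundle. The weaker *proportionality up to one good (PROP1)* asks that each of the $n$ agents reach a $1/n$ fraction of her total utility once some good is added to her own bundle [Conitzer et al., 2017]. The *maximum Nash welfare (MNW)* rule, which maximizes the product of the utilities, meets both requirements [Caragiannis et al., 2019]. It is an *additive welfarist rule*, that is, it maximizes $\sum_i f(u_i(A_i))$ for some function $f$, here the logarithm.

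A sequence of results suggests that no other choice of $f$ will do. For unrestricted instances, EF1 characterizes MNW among additive welfarist rules [Suksompong, 2023], and also among rules maximizing any continuous, strictly increasing function of the utility vector [Yuen and Suksompong, 2023]. Celine, Suksompong, and Teh [2026] recently showed that proportionality up to $k$ goods (PROP$k$), for any fixed $k$, suffices for the latter conclusion.

For normalized instances with at least three agents, Celine, Suksompong, and Yuen [2026] proved that EF1 still characterizes MNW among additive welfarist rules, and they suggested PROP1 as a direction for further study. On the same instances, every $p$-mean rule other than MNW fails PROP1 [Eckart et al., 2024]. (Eckart et al. do obtain PROP1 for $p<0$ by rounding a fractional optimum, but the rounded allocation need not maximize the $p$-mean.)

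It is therefore natural to expect that PROP1 characterizes MNW on normalized instances too. We show that this is false for every number of agents. The following example indicates where the room comes from.

**Example 1.1.** Three agents each spread $1000$ points over one large good and ten small goods.

- Agent 1 values each small good at $100$.
- Agent 2 values the large good at $990$ and each small good at $1$.
- Agent 3 values only the large good.

For all utilities to be positive, agent 3 must receive the large good. MNW then gives five small goods to each of agents 1 and 2. Maximizing the minimum utility gives nine of them to agent 2 and violates PROP1 for agent 1. The rule with $f(x)=\log x-\frac12\log(x+100)$ gives six to agent 2. Agent 1 can afford this, because agent 3 claims none of the small goods. We will see that this last rule satisfies PROP1 in every normalized three-agent instance in which all agents can receive positive utility.

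### 1.1 Our Results

We use the model of Celine, Suksompong, and Yuen [2026]. In particular, the common total may differ between instances, and we consider only instances in which all agents can simultaneously receive positive utility. We compare a function $f$ with the logarithm through its *weight* $xf'(x)$, which is constant exactly for MNW. The *spread* of $f$ is the ratio between the supremum and the infimum of its weight.

Section 3 contains our main result: **for $n\ge3$ agents, the largest spread of a function that guarantees PROP1 on normalized instances is exactly $(n-1)/(n-2)$.** The same holds for PROP$k$, and the upper bound needs no continuity assumption. The bound is attained by the rule that maximizes
$$\prod_{i=1}^n\frac{u_i(A_i)^{\,n-1}}{1+u_i(A_i)},$$
whose PROP1 guarantee extends to monotone submodular utilities. This rule works for $n$ agents but not for $n+1$. Indeed, MNW is the only additive welfarist rule that works for infinitely many $n$. By contrast, the EF1 characterizations of Celine, Suksompong, and Yuen are the same for all $n\ge3$.

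In Section 4, we settle their open problem on normalized instances with two agents. A function $f$ guarantees EF1 for these instances if and only if $f(e^t)$ is concave in $t$, and the same condition characterizes PROP$k$.

In Section 5, we compare the new rules with MNW. They can give the worst-off agent arbitrarily many times her utility under MNW. Nevertheless, every additive welfarist rule that guarantees PROP$k$ for $n\ge3$ agents satisfies EF1 up to a factor of $2^{(n-1)/(n-2)}-1$, and this factor is tight. Table 1 summarizes the picture.

| Instances | EF1 | PROP$k$, for any fixed $k\ge1$ |
|---|---|---|
| Unrestricted | Only MNW (known) | Only MNW (known) |
| Normalized, $n=2$ | $f(e^t)$ concave (Theorem 4.1) | $f(e^t)$ concave (Theorem 4.1) |
| Normalized, fixed $n\ge3$ | Only MNW (known) | Largest spread is $\frac{n-1}{n-2}$ (Theorem 3.1) |
| Normalized, all $n$ | Only MNW (known) | Only MNW (Corollary 3.11) |

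*Table 1: Additive welfarist rules that guarantee each fairness notion. The known results assume that $f$ is continuous.*

## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a finite set $M$ of goods. Agent $i$ has a utility function $u_i:2^M\to\mathbb R_{\ge0}$ with $u_i(\varnothing)=0$, which is additive unless stated otherwise. An allocation $(A_1,\dots,A_n)$ partitions $M$ among the agents. An instance is *normalized* if $u_i(M)$ equals the same number $U$ for all $i$. It is *positive-admitting* if some allocation gives all agents positive utility.

For an integer $k\ge1$ and $\theta\in(0,1]$, an allocation is

- *PROP$k$* if for every $i$ there is $S\subseteq M\setminus A_i$ with $|S|\le k$ and $u_i(A_i\cup S)\ge u_i(M)/n$;
- *$\theta$-EF1* if for all $i,j$ with $A_j\ne\varnothing$ there is $g\in A_j$ with $u_i(A_i)\ge\theta\,u_i(A_j\setminus\{g\})$.

EF1 is the case $\theta=1$. For additive utilities it implies PROP1, and hence PROP$k$.

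Throughout, $f:\mathbb R_{\ge0}\to\mathbb R\cup\{-\infty\}$ is strictly increasing. The *additive welfarist rule with $f$* may choose any allocation that maximizes the *welfare* $\sum_i f(u_i(A_i))$. We say that $f$ *guarantees* a property *for $n$ agents* if, in every positive-admitting normalized instance with $n$ agents, every allocation that the rule may choose has the property.

**Definition 2.1.** The function $f$ is *geometrically concave* if $t\mapsto f(e^t)$ is concave on $\mathbb R$. In that case, its *weight* is $w(x)=xf'_+(x)$ for $x>0$, where $f'_+$ is the right derivative. For $\lambda\ge1$, define
$$R_f(\lambda)=\sup_{x>0}\frac{w(x)}{w(\lambda x)}.$$
The *spread* of $f$ is $\sup w/\inf w=\lim_{\lambda\to\infty}R_f(\lambda)\in[1,\infty]$.

The weight of a geometrically concave function is positive and non-increasing, and $f(y)-f(x)=\int_x^y w(s)\,ds/s$ for $0<x<y$. Such a function is therefore concave on $\mathbb R_{>0}$, and $f(0)=\lim_{x\downarrow0}f(x)=-\infty$. Its spread is $1$ exactly when $f(x)=\alpha\log x+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. We call these functions *logarithmic*; they all define MNW.

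For $n\ge3$ and $\lambda\ge1$, we write
$$\rho_n=\frac{n-1}{n-2}\qquad\text{and}\qquad\delta(\lambda)=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}.$$
Note that $\delta$ increases from $0$ towards $1$.

### 2.1 Examples

A *discounted logarithm* is a function of the form
$$f(x)=\log x-\sum_{r=1}^q b_r\log(x+c_r),$$
where $b_r\ge0$, $c_r>0$, and the *discount* $B=\sum_r b_r$ is at most $1$. Its weight is $w(x)=1-\sum_r b_r\,x/(x+c_r)$. This is positive and non-increasing, with limit $1$ at zero and limit $1-B$ at infinity. Hence $f$ is strictly increasing and geometrically concave, and its spread is $1/(1-B)$.

The $p$-mean rules use $x^p$ for $p>0$ and $-x^p$ for $p<0$. The first is not geometrically concave, and the second has infinite spread.

## 3 Normalized Instances with Three or More Agents

The goal of this section is the following theorem.

**Theorem 3.1.** *Let $n\ge3$ and $k\ge1$.*

*(a) Every function that guarantees PROP$k$ for $n$ agents is geometrically concave and has spread at most $\rho_n$.*

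*(b) The function $f_n(x)=\log x-\frac1{n-1}\log(1+x)$ has spread $\rho_n$ and guarantees PROP1 for $n$ agents, even if the utilities are only monotone and submodular.*

We prove a general sufficient condition in Section 3.1 and a general necessary condition in Section 3.2. We combine them in Section 3.3.

### 3.1 A Sufficient Condition

**Theorem 3.2.** *Let $n\ge3$, and let $f$ be geometrically concave with*
$$R_f(\lambda)\le1+\frac{\delta(\lambda)}{n-2}\qquad\text{for all }\lambda\ge1.\tag{1}$$
*Then $f$ guarantees PROP1 for $n$ agents, even if the utilities are only monotone and submodular.*

The idea is as follows. The rule favors poor agents, so an agent $i$ can lose her share only to agents who are poorer than she is. By normalization, such an agent must envy someone. Since the rule has not reduced this envy, the envied bundle must contain a good that accounts for a substantial part of its owner's utility. Agent $i$'s value for that good is covered by the one good that PROP1 allows her to add. We show that this saving offsets the extra weight of all poor agents together.

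Fix $f$ as in the theorem, a positive-admitting normalized instance, and a chosen allocation $(A_1,\dots,A_n)$. Let $x_i=u_i(A_i)$, which is positive because $f(0)=-\infty$. For $S\subseteq M\setminus A_i$ and $g\in A_j$, define
$$d_i(S)=u_i(A_i\cup S)-x_i\qquad\text{and}\qquad\alpha_g=1-\frac{u_j(A_j\setminus\{g\})}{x_j}.$$
For additive utilities, these are simply $u_i(S)$ and $u_j(g)/x_j$. We use only the following standard consequences of submodularity:
$$d_i(S)\le u_i(S),\qquad d_i(S)\le\sum_{g\in S}d_i(g),\qquad U\le x_i+\sum_{j\ne i}d_i(A_j),\qquad\sum_{g\in A_j}\alpha_g\le1.\tag{2}$$

For $x>0$ and $\alpha\in[0,1]$, the welfare lost when an agent with utility $x$ gives up a fraction $\alpha$ of it is
$$L_x(\alpha)=f(x)-f((1-\alpha)x)=\int_{1-\alpha}^1\frac{w(sx)}s\,ds.$$
The function $L_x$ is strictly increasing and convex, with $L_x(0)=0$ and $L_x(1)=\infty$. The integral shows that
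$$L_y(\alpha)\le L_x(\alpha)\le R_f(y/x)\,L_y(\alpha)\qquad\text{for }0<x\le y.\tag{3}$$
Moving a good $g\in A_j$ to an agent $i\ne j$ cannot increase the welfare, so
$$f(x_i+d_i(g))-f(x_i)\le L_{x_j}(\alpha_g).\tag{4}$$
Transfers of single goods also underlie the analysis of MNW by Caragiannis et al. [2019]. For the PROP1 guarantee of MNW under submodular utilities, see Andersen et al. [2025]. We derive two estimates from (4).

**Lemma 3.3.** *Let $i\ne j$, $g\in A_j$, and $\lambda\ge1$. If $x_i+d_i(g)\le Y\le\lambda x_j$, then $d_i(g)\le R_f(\lambda)\,\alpha_gY$.*

*Proof.* Let $R=R_f(\lambda)\ge1$. The claim is immediate if $R\alpha_g\ge1$. Otherwise, we apply the concavity of $f$, then (4), then (3) twice, and finally the convexity of $L_Y$:
$$L_Y\!\left(\frac{d_i(g)}Y\right)\le f(x_i+d_i(g))-f(x_i)\le L_{x_j}(\alpha_g)\le L_{Y/\lambda}(\alpha_g)\le R\,L_Y(\alpha_g)\le L_Y(R\alpha_g).$$
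The claim follows because $L_Y$ is strictly increasing. ∎

**Lemma 3.4.** *Let $\ell\ne j$ satisfy $x_\ell\le x_j$, and let $g\in A_j$. Then $(1-\alpha_g)^2\,d_\ell(g)\le\alpha_gx_\ell$.*

*Proof.* Write $x=x_\ell$, $v=1-\alpha_g$, and $z=1+d_\ell(g)/x$. The claim is equivalent to
$$v^2(z-1)+v\le1.$$
If $vz\le1$, then $v^2(z-1)\le v(1-v)\le1-v$, as required. So assume that $vz>1$, which implies $v>0$ and $z>1$. By (4) and (3),
$$f(zx)-f(x)\le L_x(\alpha_g)\le R_f(z)\,L_{zx}(\alpha_g)=R_f(z)\big(f(zx)-f(vzx)\big).$$
Since $x<vzx\le zx$, geometric concavity gives
$$f(zx)-f(vzx)\le\frac{\log(1/v)}{\log z}\big(f(zx)-f(x)\big).$$
Together, these inequalities yield $\log z\le R_f(z)\log(1/v)$.

Put $s=z^{-1/2}\in(0,1)$. By (1), $R_f(z)\le1+\delta(z)=2/(1+s)$. Hence $v\le s^{1+s}=sq$, where $q=s^s$. The weighted AM–GM inequality gives $q\le s\cdot s+(1-s)\cdot1=1-s(1-s)$. Therefore
$$v^2(z-1)+v\le q^2(1-s^2)+qs\le q\big(1+s(1-s)\big)\le1-s^2(1-s)^2\le1.\qquad∎$$

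*Proof of Theorem 3.2.* Suppose that PROP1 fails for agent $i$. Let $\mu=\max_{g\notin A_i}d_i(g)$ and $Y=x_i+\mu$, so that $Y<U/n$. We derive the contradiction $U\le nY$.

Consider the envy graph of Lipton et al. [2004], which has an arc from $p$ to $q$ whenever $u_p(A_q)>x_p$. It is acyclic, because passing bundles around a cycle would increase the welfare. Let $Q$ be the set of agents reachable from $i$ by a nonempty path. Then $i\notin Q$. Moreover, $Q\ne\varnothing$ by (2), since $x_i<U/n$. Choose $\ell\in Q$ with $x_\ell$ smallest, and set
$$\lambda=\max\left\{1,\frac U{nx_\ell}\right\},\qquad R=R_f(\lambda).$$

Every $j\in Q$ satisfies $Y<U/n\le\lambda x_j$, so Lemma 3.3 gives
$$d_i(g)\le R\,\alpha_gY\qquad\text{for all }j\in Q\text{ and }g\in A_j.\tag{5}$$
Summing over $g\in A_j$ yields $d_i(A_j)\le RY$. The same bound holds for $j\notin Q\cup\{i\}$: agent $i$ does not envy $j$, so $d_i(A_j)\le x_i\le RY$. If $\lambda=1$, then $R=1$, and (2) gives $U\le nY$.

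Now let $\lambda>1$, so that $x_\ell<U/n=\lambda x_\ell$. By (2), some $j\ne\ell$ has $d_\ell(A_j)\ge\lambda x_\ell$. Then $\ell$ envies $j$, so $j\in Q$. In particular, $j\ne i$ and $x_j\ge x_\ell$. Let $g^*$ maximize $\alpha_g$ over $A_j$, and let $\eta=\alpha_{g^*}$. Summing Lemma 3.4 over $A_j$, we get
$$(1-\eta)^2\lambda x_\ell\le\sum_{g\in A_j}(1-\alpha_g)^2d_\ell(g)\le x_\ell.$$
Thus $\lambda^{-1/2}\ge1-\eta$, and so
$$\delta(\lambda)=\frac{1-\lambda^{-1/2}}{1+\lambda^{-1/2}}\le\frac\eta{2-\eta}.\tag{6}$$

For this bundle $A_j$, we bound $d_i(g^*)$ by $\mu$ and use (5) for the other goods. This gives $d_i(A_j)\le\mu+R(1-\eta)Y$. Adding $x_i$ and the bounds for the remaining $n-2$ bundles, we obtain
$$U\le Y+R(n-1-\eta)Y.$$
Since $n\ge3$, we have $(n-1-\eta)/(n-2)\le2-\eta$. Hence (1) and (6) imply
$$R(n-1-\eta)\le n-1-\eta+\delta(\lambda)(2-\eta)\le n-1.$$
It follows that $U\le nY$, which is the desired contradiction. ∎

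### 3.2 A Necessary Condition

From here on, utilities are additive. We include the case $n=2$ for use in Section 4.

**Theorem 3.5.** *Let $n\ge2$ and $k\ge1$, and suppose that $f$ guarantees PROP$k$ for $n$ agents. Then $f$ is geometrically concave. If $n\ge3$, then in addition $w(p)<\rho_n\,w(q)$ for all $p,q>0$.*

Because this inequality is strict, the factor $\delta(\lambda)$ in (1) cannot be replaced by $1$. For example, the function equal to $\rho_n\log x$ for $x\le1$ and to $\log x$ for $x\ge1$ has spread $\rho_n$, but it does not guarantee PROP$k$ for $n$ agents.

Fix $n$, $k$, and $f$ as in the theorem. We first pass to divisible goods, as do Eckart et al. [2024, Lemma 1] and Celine, Suksompong, and Teh [2026]. A *mixed instance* has finitely many divisible *piles* and at most one indivisible good $h$. Utilities are additive and are linear in the fraction of each pile received, and every agent has total utility $U$. Let $X$ be the compact set of achievable utility vectors. We write $f^+$ and $f^-$ for the right and left limits of $f$.

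**Lemma 3.6.** *If $X$ contains a vector with all coordinates positive, then there is $x\in X$ such that*

*(i) $x_i\ge U/n$ for every agent $i$ who values only piles;*

*(ii) $\sum_if^+(x_i)\ge\sum_if^-(z_i)$ for every $z\in X$ with all coordinates positive.*

*Proof.* Cut each pile into $m$ equal indivisible goods. By rounding, every $z\in X$ is the limit of vectors $z^m$ that are achievable in these instances. In particular, the instances are positive-admitting for large $m$.

Let $x^m$ be the utility vector of a chosen allocation, and pass to a subsequence that converges to some $x\in X$. If agent $i$ values only piles, then PROP$k$ gives $x_i^m\ge U/n-kU/m$, which proves (i). For (ii), take limits in $\sum_if(x_i^m)\ge\sum_if(z_i^m)$, using $\limsup f(x_i^m)\le f^+(x_i)$ and $\liminf f(z_i^m)\ge f^-(z_i)$. ∎

**Lemma 3.7.** *The function $f$ is continuous and concave on $\mathbb R_{>0}$.*

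*Proof.* Take a single pile worth $ny$ to everyone. Lemma 3.6(i) forces $x=(y,\dots,y)$. For $0<\varepsilon<y$, part (ii) then gives
$$nf^+(y)\ge f^-(y-\varepsilon)+f^-(y+\varepsilon)+(n-2)f^-(y).\tag{7}$$
Given $p>0$, set $y=p-\varepsilon/2$ and let $\varepsilon\downarrow0$. We obtain $f^-(p)\ge f^+(p)$, so $f$ is continuous at $p$. Now (7) says that $f$ is midpoint concave, and a continuous midpoint concave function is concave. ∎

**Lemma 3.8.** *The function $f$ is geometrically concave.*

*Proof.* Let $y>0$, $U=ny$, and $1<r<n/(n-1)$. Take two piles. Agent 1 values them at $U/r$ and $U-U/r$, and every other agent values them at $U$ and $0$.

Let $x$ be given by Lemma 3.6. Positive vectors are dense in $X$, and $f^+:[0,\infty)\to[-\infty,\infty)$ is continuous and concave. Hence $x$ maximizes $\sum_if^+(x_i)$ over all of $X$, and the maximum is finite. In particular, agent 1 holds the entire second pile. Since $U-U/r<y\le x_1$, she also holds a positive fraction of the first pile.

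Let $s$ be the fraction of the first pile held by the other agents. From $x_1=U-sU/r\ge U/n$, we get $s\le r(n-1)/n$. So some $j\ne1$ has $x_j\le ry$. Moving a small fraction $\varepsilon$ of the first pile from agent 1 to agent $j$ does not increase the objective. By concavity, this implies
$$f(ry+\varepsilon U)-f(ry)\le f(y)-f(y-\varepsilon U/r).$$

Let $D$ be the set of points at which $f$ is differentiable. It omits only countably many positive reals. If $y,ry\in D$, then letting $\varepsilon\downarrow0$ gives $ry\,f'(ry)\le y\,f'(y)$. By chaining such inequalities, $yf'(y)$ is non-increasing on $D$. The function $t\mapsto f(e^t)$ is locally Lipschitz, so it is the integral of its derivative. It is therefore concave. ∎

The last step uses a good that only one agent can receive without ruining the welfare, and that absorbs the remaining points of the poor agents. This device comes from the proof of the EF1 characterization by Celine, Suksompong, and Yuen [2026, Section 3.3]. For PROP$k$, it is essential that the agent whose share is at stake does not value this good.

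**Lemma 3.9.** *If $n\ge3$, then $w(p)<\rho_n\,w(q)$ for all $p,q>0$.*

*Proof.* Suppose that $w(p)\ge\rho_nw(q)$, which implies $p<q$. Let $U=2nq$, and consider the following mixed instance, with $\gamma,\gamma'\in(0,U/2)$ to be chosen.

| | Pile 1 | Pile 2 | $h$ |
|---|---|---|---|
| Agent $1$ | $U-\gamma'$ | $\gamma'$ | $0$ |
| Agents $2,\dots,n-1$ | $p$ | $0$ | $U-p$ |
| Agent $n$ | $0$ | $\gamma$ | $U-\gamma$ |

By Lemma 3.8, $f$ tends to $-\infty$ at zero. We can therefore choose first $\gamma$ and then $\gamma'$ so small that
$$f(\gamma)+(n-1)f(U)<nf\!\left(\frac p{n-1}\right)\qquad\text{and}\qquad\gamma'f'_+(q)<\gamma f'_+(U).\tag{8}$$
The vector $x$ from Lemma 3.6 is positive, maximizes the welfare over $X$, and has $x_1\ge U/n=2q$.

Splitting pile 1 equally among agents $1,\dots,n-1$ and giving the rest to agent $n$ leaves everyone with at least $p/(n-1)$. By the first inequality in (8), agent $n$ must therefore hold $h$ at the optimum. By the second, agent 1 holds none of pile 2, since passing a little of it to agent $n$ would increase the welfare.

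It follows that $x_1=t(U-\gamma')$, where $t$ is agent 1's fraction of pile 1. As $x_1\ge U/n$, we have $t>1/n$. Hence some agent $j\in\{2,\dots,n-1\}$ holds a fraction
$$s\le\frac{1-t}{n-2}<\rho_nt$$
of pile 1, and $x_j=sp>0$.

Now move pile 1 from agent 1 to agent $j$. Agent $j$'s term in the welfare initially increases at rate $w(sp)/s\ge w(p)/s$. Since $x_1>q$, agent 1's term decreases at rate at most $w(q)/t$. But $w(p)/s\ge\rho_nw(q)/s>w(q)/t$, which contradicts optimality. ∎

Theorem 3.5 follows from Lemmas 3.8 and 3.9.

### 3.3 Tightness

For discounted logarithms, the two conditions coincide.

**Proposition 3.10.** *Let $n\ge3$ and $k\ge1$. For a discounted logarithm $f$ with discount $B$, the following are equivalent:*

*(a) $f$ guarantees PROP1 for $n$ agents, even with monotone submodular utilities.*

*(b) $f$ guarantees PROP$k$ for $n$ agents with additive utilities.*

*(c) $B\le1/(n-1)$.*

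*Proof.* The implication (a) ⇒ (b) is immediate. If (b) holds, then Theorem 3.5 bounds the spread $1/(1-B)$ by $\rho_n$, which gives (c).

Assume (c). For $x,c>0$ and $\lambda\ge1$, the AM–GM inequality gives $(x+c)(\lambda x+c)\ge(\sqrt\lambda+1)^2cx$. Hence
$$\frac{\lambda x}{\lambda x+c}-\frac x{x+c}=\frac{(\lambda-1)cx}{(x+c)(\lambda x+c)}\le\delta(\lambda).$$
Thus $w(x)-w(\lambda x)\le B\,\delta(\lambda)$. Since $w(\lambda x)\ge1-B$, we get
$$R_f(\lambda)\le1+\frac B{1-B}\,\delta(\lambda)\le1+\frac{\delta(\lambda)}{n-2},$$
and (a) follows from Theorem 3.2. ∎

*Proof of Theorem 3.1.* Part (a) follows from Theorem 3.5. Part (b) follows from Proposition 3.10 with $B=1/(n-1)$. ∎

Proposition 3.10 also covers the rule in Example 1.1, and it shows that $f_n$ fails PROP$k$ for $n+1$ agents. Since $\rho_n\to1$, Theorem 3.1(a) and the case $B=0$ of the proposition give a new characterization of MNW.

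**Corollary 3.11.** *A function $f$ is logarithmic if and only if, for infinitely many $n$, there is a $k$ such that $f$ guarantees PROP$k$ for $n$ agents.*

## 4 Normalized Instances with Two Agents

For two agents, Celine, Suksompong, and Yuen [2026, Section 3.3] showed that a continuous function guaranteeing EF1 must be strictly concave. Building on Eckart et al. [2024], they also proved that every strictly increasing $f$ with the following property guarantees EF1 for two agents:

> **Condition 2.** For all $a,b,c,d\ge0$ with $\min\{a,b\}\le\min\{c,d\}$ and $ab<cd$, we have $f(a)+f(b)<f(c)+f(d)$.

They asked for an exact characterization. We show that their sufficient condition cannot be weakened, even if EF1 is relaxed to PROP$k$.

**Theorem 4.1.** *Let $k\ge1$, and let $f$ be strictly increasing. The following are equivalent:*

*(a) $f$ guarantees EF1 for two agents.*

*(b) $f$ guarantees PROP$k$ for two agents.*

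*(c) $f$ is geometrically concave.*

*(d) $f$ satisfies Condition 2.*

*Proof.* EF1 implies PROP$k$, so (a) ⇒ (b). Theorem 3.5 gives (b) ⇒ (c), and (d) ⇒ (a) is the result just quoted.

For (c) ⇒ (d), we may assume that $a\le b$, $c\le d$, $a\le c$, and $ab<cd$. In particular, $c,d>0$. If $a=0$, then $f(a)+f(b)=-\infty$ and we are done. If $b\le c$, then $a\le c$ and $b\le d$ with at least one inequality strict, so monotonicity suffices. Otherwise, $0<a\le c<b$. Put $t=c/a\ge1$, so that $d>b/t$. Geometric concavity gives
$$f(c)-f(a)=f(c)-f(c/t)\ge f(b)-f(b/t)>f(b)-f(d).\qquad∎$$

In particular, every discounted logarithm guarantees PROP1 for two agents. The threshold $B\le1/(n-1)$ is therefore correct for $n=2$ as well.

## 5 Comparison with Maximum Nash Welfare

Although the spread $\rho_n$ is close to $1$ for large $n$, it can have a large effect on the outcome. Our examples use the estimates
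$$f_n(x)=\log x+o(1)\quad(x\to0),\qquad f_n(x)=\frac{\log x}{\rho_n}+o(1)\quad(x\to\infty).\tag{9}$$

We describe each example as a two-agent instance on a set $M'$ of goods with $u_2(M')\le u_1(M')=U$. A good is *private* if only one agent values it. To obtain a normalized instance with $n$ agents, we add for each $j\ge3$ a good $h_j$ that is worth $U$ to agent $j$ and is the only good she values. Agent 2 values $h_n$ at $U-u_2(M')$, and all other new values are zero. Both MNW and the rule with $f_n$ must give each $h_j$ to agent $j$, so they divide $M'$ as in the two-agent instance.

**Proposition 5.1.** *For all $n\ge3$ and $K>1$, there is a positive-admitting normalized instance with $n$ agents in which the rule with $f_n$ achieves at least $K$ times the minimum utility of MNW, and at most $1/K$ times its product of utilities.*

*Proof.* Fix $1<r<\rho_n$, and let $T$ be large. Agents 1 and 2 have private goods worth $T$ and $T^{-2}$, respectively. A third good is worth $T^{1+r}-T$ to agent 1 and $T^{-1}-T^{-2}$ to agent 2.

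This good multiplies agent 1's utility by $T^r$ and agent 2's by $T$, so MNW gives it to agent 1. By (9), its contribution to the welfare under $f_n$ is $(r/\rho_n)\log T+o(1)$ with agent 1 and $\log T+o(1)$ with agent 2. The rule with $f_n$ therefore gives it to agent 2. Compared with MNW, the minimum utility is multiplied by $T$ and the product is divided by $T^{r-1}$. ∎

Envy, on the other hand, stays bounded. Let $\theta_n=1/(2^{\rho_n}-1)$, so that $\theta_3=1/3$ and $\theta_n=1-\Theta(1/n)$.

**Theorem 5.2.** *Let $n\ge3$ and $k\ge1$.*

*(a) If $f$ guarantees PROP$k$ for $n$ agents, then in every positive-admitting instance, normalized or not, every allocation chosen by the rule with $f$ is $\theta_n$-EF1.*

*(b) For every $\theta\in(\theta_n,1]$, the function $f_n$ fails to guarantee $\theta$-EF1 for $n$ agents.*

*Proof.* (a) By Theorem 3.1, $f$ is geometrically concave with spread at most $\rho_n$. Take a chosen allocation and agents $i\ne j$, and define $x_i>0$ and $\alpha_g$ as in Section 3.1. Let $g^*$ maximize $\alpha_g$ over $A_j$.

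For $g\in A_j\setminus\{g^*\}$, put $t_g=\alpha_g/(1-\alpha_g)$. These numbers sum to at most $1$. Indeed, they are all zero if $\alpha_{g^*}=1$, and otherwise $t_g\le\alpha_g/(1-\alpha_{g^*})$.

Inequality (4) does not use normalization, and it implies
$$(\inf w)\log\!\left(1+\frac{u_i(g)}{x_i}\right)\le(\sup w)\log(1+t_g).$$
By the convexity of $t\mapsto(1+t)^{\rho_n}$ on $[0,1]$, it follows that
$$\frac{u_i(g)}{x_i}\le(1+t_g)^{\rho_n}-1\le(2^{\rho_n}-1)\,t_g.$$
Summing over $g$ gives $u_i(A_j\setminus\{g^*\})\le x_i/\theta_n$.

(b) Choose $s$ with $1/\theta<s<2^{\rho_n}-1$, and let $T$ be large. Agent 1 has a private good worth $T$. Two further goods are each worth $sT$ to agent 1 and $1/T$ to agent 2.

Agent 2 must receive at least one of these two goods. By (9), giving her both instead of one changes the welfare by
$$\log2-\frac{\log(1+s)}{\rho_n}+o(1),$$
which is positive for large $T$. So agent 2 receives both. After either good is removed, agent 1 still values agent 2's bundle at $s>1/\theta$ times her own. ∎

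## 6 Conclusion

On normalized instances with $n\ge3$ agents, EF1 and PROP1 restrict additive welfarist rules differently. EF1 forces the weight $xf'(x)$ to be constant. PROP1 lets it decrease by a factor of exactly $(n-1)/(n-2)$, and relaxing to PROP$k$ does not enlarge this factor. All of this freedom favors poorer agents. In particular, every such rule has $f(0)=-\infty$, so it shares MNW's refusal to leave an agent with zero utility when this can be avoided.

Our conditions give exact characterizations for two agents and for discounted logarithms, but not for arbitrary $f$ when $n\ge3$. It remains open exactly how quickly the weight may decrease. Our necessary conditions also rely on additivity of the welfare function and on instances with different totals. It would be interesting to determine how much more becomes possible when either assumption is dropped.
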